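# Finite-Time Oscillatory Guidance for Formation Flight of Fixed-Wing Drones in Narrow Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-wing drone that cannot change its speed must leave its path to correct its timing. We determine how much lateral room a formation needs for this. The drones are planar, with constant and possibly different speeds and bounded turn rates. Their paths have periodic Lipschitz curvature strictly below the turning limit. We give a distributed law that uses a shared clock and any strongly connected directed network with delays and losses. It reaches the exact formation in finite time whenever any inputs can reach it asymptotically. If the nominal lap times differ slightly, it keeps the team together in corridors whose width is minimal to leading order. This width is explicit: to leading order, oscillating delays a drone more than following the outer edge of the corridor precisely where the path curvature is below one third of the turning limit. On straight lines with speed ratios of at most $\pi/2$, a second law attains exactly, and simultaneously, the smallest possible steady lateral and along-track errors.

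## I. Introduction

Teams of fixed-wing drones suit long monitoring and search missions because they cruise efficiently. That efficiency ties each aircraft to its nominal speed, so coordination should rely on steering alone. Steering has two limits of its own: the turn rate is bounded, and the aircraft must stay close to its assigned path.

Xu, Bautista, Hinojosa and García de Marina [1] coordinate such a team by making the leading drones oscillate around their paths, with amplitudes set by a saturated consensus protocol. Their main result [1, Theorem 2] states asymptotic convergence for straight lines, equal speeds, an undirected tree and unbounded turn rates. Its analysis assumes a slowly varying amplitude and uses a fitted relation between amplitude and average velocity. Another mechanism, changing the radius of a circular path [2], was recently extended to ellipses and, on circles, to unequal speeds [3]. That work also assumes a tree and places no turn-rate bound in the model.

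Related work treats a single simultaneous arrival, by path planning [4], [5] or by max-consensus on arrival times [6], [7]. Oscillations and maximum-rate turns have also been used to follow slower targets [8], [9], and [10] steers the centroid of a team with unequal speeds. To our knowledge, none of these works determines the narrowest corridor in which a formation can be sustained.

In this paper we strengthen [1, Theorem 2] in three ways. We assume bounded turn rates, a shared clock, a strongly connected network, and paths whose curvature is periodic, Lipschitz and strictly below the turning limit.

1. Exact formation is possible if and only if the nominal parametric velocities agree. In that case a distributed law reaches it in finite time from every initial state.
2. For a small mismatch of lap times, the narrowest usable corridor has half-width $h_0(1+O(h_0^{1/4}))$, with $h_0$ given by (11). The same law attains this estimate. The lower bound holds for all inputs, including centralized ones.
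3. On straight lines with speed ratios of at most $\pi/2$, we find and attain the optimal steady errors exactly. For equal speeds, aligned starts and corridors narrower than the turning diameter, the settling time is optimal up to the communication time and an additive constant.

The idea of driving an oscillation amplitude by a saturated consensus output is from [1], that of using lateral offsets is from [2], and max-consensus is a standard tool. Lemma 2 is a Landau–Kolmogorov-type inequality. Its zero-curvature case belongs to the theory of Bojanov and Naidenov [11]; see [12] for asymmetric constraints. We prove the form we need directly.

Section II sets up the problem. Section III designs the oscillations, the consensus protocol and the heading controller, and proves the results. Section IV evaluates the bounds on examples, and Section V concludes.

## II. Preliminaries and problem formulation

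### A. Notation

We write $\operatorname{sinc}\Theta=\sin\Theta/\Theta$, with $\operatorname{sinc}0=1$. This function decreases strictly on $[0,\pi]$. The projection onto $[m,M]$ is $\operatorname{sat}_{[m,M]}$. Dots are time derivatives, and primes are derivatives with respect to arc length along the assigned path. The index $i$ is dropped when only one drone is involved.

### B. Graph theory

The drones $\mathcal V=\{1,\dots,N\}$ share a clock and send finitely many messages in each bounded time interval. A message carries the values stored by its sender at the time of sending. It is either lost or delivered after a finite delay, and no bound on the delays is assumed. Let $(j,i)\in\mathcal E$ if infinitely many messages from $j$ reach $i$.

**Assumption 1.** The directed graph $(\mathcal V,\mathcal E)$ is strongly connected.

In *max-consensus*, each drone stores a value and replaces it by any larger value it receives. We also let a drone raise its own value. *Min-consensus* is symmetric.

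**Lemma 1.** *Under Assumption 1, suppose that the drones raise their own values only finitely many times. Then, after a finite time, all store the largest initial or raised value.*

*Proof.* No larger value ever appears, and a drone that holds this value keeps it. Each out-neighbor of that drone eventually receives it. Strong connectivity completes the proof. ∎

### C. Parametrized path

Drone $i$ has minimum turning radius $\rho_i=1/k_i$. Its path $r_i:\mathbb R\to\mathbb R^2$ has arc length $s$, left unit normal $\mathbf n_i$ and signed curvature $\kappa_i$. The *path parameter* $x$ is defined by $s=\sigma_i(x)$.

**Assumption 2.** The curvature $\kappa_i$ is Lipschitz and $L_i$-periodic, and $\max|\kappa_i|<k_i$. The map $\sigma_i$ is $C^1$ with positive derivative, $\sigma_i(0)=0$, and $\sigma_i(x+1)=\sigma_i(x)+L_i$.

This includes straight lines and all smooth closed paths that satisfy the curvature bound, even nonconvex or self-intersecting ones. We call the integer values of $x$ *gates*, and the stretch between consecutive gates a *lap*.

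### D. Problem formulation

The drones have constant speeds $v_i>0$ and obey

$$
\dot p_i=v_i[\cos\theta_i,\ \sin\theta_i]^\top,\qquad \dot\theta_i=\omega_i,\qquad |\omega_i|\le k_iv_i. \tag{1}
$$

An input is *admissible* if it is measurable and satisfies this bound. Write $p=r(s)+y\,\mathbf n(s)$, with $|y|\max|\kappa|<1$ and with $(s,y)$ continuous along the flight. If $\psi$ is the heading relative to the path tangent, then

$$
\dot s=\frac{v\cos\psi}{1-\kappa y},\qquad \dot y=v\sin\psi,\qquad \dot\psi=\omega-\kappa\dot s. \tag{2}
$$

**Problem 1** (Formation flight in corridors). Design distributed admissible inputs that achieve an *$h$-formation*: for all $i,j$, eventually $|y_i|\le h$, while $x_i\to+\infty$ and $x_i-x_j$ stays bounded. If possible, achieve an *exact formation*, in which also $y_i\to0$ and $x_i-x_j\to0$.

On straight lines, exact formation is the objective of [1, Problem 1], with the direction of travel specified.

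## III. Main results

In Sections III-A to III-C, $h>0$ is sufficiently small. The smallness threshold and the constants in $O(\cdot)$ depend only on the parametrized paths and on the $k_i$. They do not depend on the speeds or the initial states.

### A. Design of oscillatory behavior

Consider a curve $\Gamma(s)=r(s)+y(s)\mathbf n(s)$ with $y'$ Lipschitz. Differentiating $\Gamma'=(1-\kappa y)r'+y'\mathbf n$ shows that its length element $J$ and curvature $u$ satisfy, almost everywhere,

$$
J=\sqrt{(1-\kappa y)^2+y'^2},\qquad
J^3u=(1-\kappa y)y''+\kappa(1-\kappa y)^2+2\kappa y'^2+\kappa'yy'.
$$

If $|y|\le h$ and $y'=O(\sqrt h)$, then

$$
J=1+\tfrac12y'^2-\kappa y+O(h^2),\qquad u=(1+O(h))(y''+\kappa)+O(h). \tag{3}
$$

The oscillation term $y'^2/2$ and the offset term $-\kappa y$ are both of order $h$, so they must be optimized together. We first do this for a constant curvature $\kappa_0$.

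Let $K>|\kappa_0|$. A *sweep* between levels $y_0<y_1$, in either direction, is the monotone $C^1$ function made of two parabolas with zero slope at both ends. It satisfies $y''+\kappa_0=K$ on the part next to $y_0$ and $y''+\kappa_0=-K$ on the part next to $y_1$.

Put $w=y_1-y_0$ and $\bar y=(y_0+y_1)/2$. The peak slope $z$ satisfies

$$
w=\frac{z^2}{2(K-\kappa_0)}+\frac{z^2}{2(K+\kappa_0)},\qquad\text{so}\qquad z^2=\frac{w(K^2-\kappa_0^2)}{K}. \tag{4}
$$

The sweep has length $2w/z$, and the mean of $y'^2$ over it is $z^2/3$. The lower parabola takes the fraction $f=(K+\kappa_0)/(2K)$ of both the length and the height. The mean of $y$ is therefore

$$
f\Big(y_0+\frac{fw}3\Big)+(1-f)\Big(y_1-\frac{(1-f)w}3\Big)=\bar y-\frac{\kappa_0w}{6K}.
$$

Combining the two means, the terms in $\kappa_0^2$ cancel:

$$
\text{mean of }\big(\tfrac12y'^2-\kappa_0y\big)\text{ over a sweep}=\frac{Kw}{6}-\kappa_0\bar y. \tag{5}
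$$

Sweeping between $-h$ and $h$ thus gives $Kh/3$, while staying on the outer edge gives $|\kappa_0|h$. Up to a boundary term, nothing beats the better of the two.

**Lemma 2.** *Let $K>|\kappa_0|$. On an interval of length $\ell$, suppose that $y'$ is Lipschitz, $|y|\le h$, and $|y''+\kappa_0|\le K$ almost everywhere. Then*

$$
\int\big(\tfrac12y'^2-\kappa_0y\big)\,ds\le \ell h\max\{K/3,|\kappa_0|\}+2h\max|y'|.
$$

*Proof.* Let $\Lambda=h\max\{K/3,|\kappa_0|\}$, so that $\Lambda+\kappa_0y\ge0$. We bound the integral of $F=y'^2/2-\kappa_0y-\Lambda$. Where $y'=0$, we have $F\le0$.

On each component of $\{y'\ne0\}$, the function $y$ is monotone between some levels $y_0<y_1$. Regard $Z=|y'|$ as a function of $y$. Over this component,

$$
\int F\,ds=\int_{y_0}^{y_1}\Big(\frac Z2-\frac{\Lambda+\kappa_0y}{Z}\Big)dy, \tag{6}
$$

and the integrand increases with $Z$.

Suppose that $y'$ vanishes at both ends of the component. Since $d(Z^2/2)/dy=y''$,

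$$
Z^2\le 2\min\{(K-\kappa_0)(y-y_0),\ (K+\kappa_0)(y_1-y)\}.
$$

Equality holds for the sweep between $y_0$ and $y_1$, so (6) is at most its value for that sweep. That value is nonpositive by (5), because

$$
\frac{Kw}6-\kappa_0\bar y\le\max\{K/3,|\kappa_0|\}\Big(\frac w2+|\bar y|\Big)\le\Lambda .
$$

At most two components remain, one at each end of the interval. By (6), each contributes at most $h\max|y'|$. ∎

We now build the behavior on the actual path. Divide $[0,L]$ into $\lceil(kh)^{-1/4}\rceil$ equal *cells*, whose length $\ell$ is of order $h^{1/4}$. In each cell, let $\kappa_0$ be the curvature at its start, so that $\kappa-\kappa_0=O(h^{1/4})$ there. Use sweeps with $K=k-C_1h^{1/4}$, where $C_1$ is fixed in the proof below.

For small $h$ we have $K\ge(k+\max|\kappa|)/2$. By (4), sweeps of height at most $2h$ then have length $O(\sqrt h)$, which is much less than $\ell$. Define two profiles, cell by cell.

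- The *fast profile* $\gamma^-$ sweeps from $0$ to $h\operatorname{sgn}\kappa_0$, stays there, and sweeps back to $0$ at the end of the cell. It is zero if $\kappa_0=0$.
- If $|\kappa_0|\ge k/3$, the *slow profile* $\gamma^+$ does the same with the level $-h\operatorname{sgn}\kappa_0$.
- If $|\kappa_0|<k/3$, then $\gamma^+$ sweeps from $0$ to $h$, sweeps back and forth between $h$ and $-h$, and sweeps to $0$. It uses as many full sweeps as fit and is zero on the rest of the cell.

For an *amplitude* $A\in[-1,1]$, set $\gamma_A=A\gamma^+$ if $A\ge0$ and $\gamma_A=|A|\gamma^-$ otherwise. The time to fly one lap along $y=\gamma_A$ is $\tau(A)=v^{-1}\int_0^LJ\,ds$, which is continuous in $A$. Let $[m,M]$ be its range, and define

$$
T=\frac Lv,\qquad G^-=\frac1v\int_0^L|\kappa|\,ds,\qquad G^+=\frac1v\int_0^L\max\Big\{\frac k3,|\kappa|\Big\}ds. \tag{7}
$$

**Theorem 1.** *Let Assumption 2 hold and let $h$ be sufficiently small.*

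*(a) Suppose that an admissible flight has $|y|\le h$ for $t\ge t_0$ and $s\to\infty$. Then every lap started after $t_0$ lasts at least $T-hG^-$ and at most $T+hG^++O(h^{5/4}/v)$.*

*(b) Every $\gamma_A$ satisfies $|\gamma_A|\le h$, has zero value and slope at both gates, and defines a curve with $|u|\le k$. Moreover, $m\le T<M$ and*

$$
m\le T-hG^-+O(h^{5/4}/v),\qquad M\ge T+hG^+-O(h^{5/4}/v).
$$

*Proof.* (a) If $kh\le1/2$, then (2) gives $|\dot\psi|\le3kv$ and $|\ddot y|\le3kv^2$. Taylor's formula on $[t,t+\delta]$ gives $|\dot y(t)|\le2h/\delta+3kv^2\delta/2$. Minimizing over $\delta$ yields

$$
|\sin\psi|\le2\sqrt{3kh}\qquad(t\ge t_0). \tag{8}
$$

Hence $\cos\psi$ never vanishes, and it is positive because $s\to\infty$. The flight is therefore a graph $y(s)$, whose slope $y'=(1-\kappa y)\tan\psi$ is Lipschitz and $O(\sqrt h)$. The lower bound follows from $J\ge1-h|\kappa|$.

By (3) and $|u|\le k$, we have $|y''+\kappa_0|\le k+O(h^{1/4})$ in each cell. Lemma 2 and (3) give

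$$
\int_{\rm cell}(J-1)\,ds\le h\int_{\rm cell}\max\{k/3,|\kappa|\}\,ds+O(\ell h^{5/4}+h^{3/2}).
$$

Summing over the $O(h^{-1/4})$ cells gives the upper bound.

(b) The bound on $\gamma_A$ and its values at the gates hold by construction. By (4), $|\gamma_A'|\le\sqrt{2kh}$. Also

$$
\gamma_A''+\kappa_0=|A|\big((\gamma^\pm)''+\kappa_0\big)+(1-|A|)\kappa_0\in[-K,K].
$$

Thus (3) gives $|u|\le K+O(h^{1/4})$, with a constant that does not depend on $C_1$. Taking $C_1$ larger than that constant ensures $|u|\le k$.

Apart from a length $O(\sqrt h)$, each cell of $\gamma^\pm$ consists of the constant piece or of full sweeps. Everywhere, $y'^2/2-\kappa_0y=O(h)$. By (3) and (5), the integral of $J-1$ over the cell is therefore

$$
-\ell h|\kappa_0|\ \text{ for }\gamma^-,\qquad \ell h\max\{k/3,|\kappa_0|\}\ \text{ for }\gamma^+,
$$

up to $O(\ell h^{5/4}+h^{3/2})$. Summing gives $\tau(\pm1)=T\pm hG^\pm+O(h^{5/4}/v)$. Finally, $\tau(0)=T$ and $G^+\ge kL/(3v)$, so $m\le T<M$ for small $h$. ∎

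### B. Saturated consensus controller for oscillatory behaviors

The drones must agree on a timetable that all of them can follow. Drone $i$ stores four numbers $(\hat T_i,\hat m_i,-\hat M_i,b_i)$, initially $(T_i,m_i,-M_i,-\infty)$, and runs max-consensus on each. Its estimate of the common lap time is

$$
P_i=\begin{cases}\hat T_i,&\hat T_i<\hat M_i,\\ (\hat m_i+\hat M_i)/2,&\text{otherwise.}\end{cases}
$$

When it reaches gate $n$, at time $t_i(n)$, it first updates its offset and then selects the duration of its next lap:

$$
\begin{aligned}
b_i&\leftarrow\max\{b_i,\ t_i(n)-nP_i\},\\
\tau_{i,d}&=\operatorname{sat}_{[m_i,M_i]}\big(b_i+(n+1)P_i-t_i(n)\big).
\end{aligned} \tag{9}
$$

No drone needs to know $N$, the graph, or another drone's path.

**Theorem 2.** *Let Assumption 1 hold, let $\max_im_i<\min_iM_i$, and suppose that each lap lasts the time selected in (9). Then there are $P$ and $b$ such that $t_i(n)=b+nP$ for all $i$ and all large $n$. If all $T_i$ equal $T$, then $P=T$.*

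*Proof.* By Lemma 1, after a finite time the first three stored numbers are constant and common to all drones. So is $P_i=:P$. Since $T_i\ge m_i$, both cases in the definition of $P$ give $\max_im_i\le P<\min_iM_i$. If all $T_i$ equal $T$, the first case applies because $T_i<M_i$.

From this time on, put $d_i(n)=t_i(n)-nP$. After the update at gate $n$ we have $d_i(n)\le b_i$. The argument of the saturation is then $P+b_i-d_i(n)\ge m_i$, so

$$
d_i(n+1)=\min\{b_i,\ d_i(n)+M_i-P\}\le b_i. \tag{10}
$$

As $b_i$ never decreases, drone $i$ does not raise it at any later gate. Laps last at least $m_i>0$, so there are finitely many raises in total. By Lemma 1, all $b_i$ reach a common finite value $b$. Since $M_i>P$, recursion (10) reaches $b$ in finitely many laps and stays there. ∎

### C. Following the desired oscillatory behavior

Each drone first flies to any gate of its path and arrives with $y=\psi=0$. This is possible because any two planar poses are joined by a path of at most three pieces, each a segment or an arc of radius $\rho_i$ [13].

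At each gate, the drone applies (9) and picks a solution $A$ of $\tau_i(A)=\tau_{i,d}$ with the smallest $|A|$. During the lap it applies

$$
\omega_i=v_i\,u_A(s_i-nL_i),
$$

where $u_A$ is the curvature of the curve defined by $\gamma_A$. This input is admissible by Theorem 1(b).

With $s$ as the independent variable, the closed loop (2) is measurable in $s$ and locally Lipschitz in $(y,\psi)$ near that curve. The curve is a solution, hence the only one. The drone therefore reaches the next gate after exactly $\tau_{i,d}$, again with $y=\psi=0$. We call the complete controller the *lap law*.

Two quantities describe the mismatch within the team:

$$
h_0=\max_{i,j}\frac{T_j-T_i}{G_j^-+G_i^+},\qquad
\Delta=\max_{i,j}\ \max_{0\le x\le1}\Big|\frac{\sigma_i(x)}{v_i}-\frac{\sigma_j(x)}{v_j}\Big|. \tag{11}
$$

Both are nonnegative. The condition $\Delta=0$ says that the nominal parametric velocities agree at every $x$. We can now state the main result.

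**Theorem 3.** *Consider the drones (1) under Assumptions 1 and 2. There are $\bar h,C>0$, depending only on the parametrized paths and the $k_i$, such that the following hold for $0<h\le\bar h$ and every initial state.*

*(i) If $h_0\le h(1-Ch^{1/4})$, the lap law achieves an $h$-formation. Each drone has $|y_i|\le h$ from its first gate on. After a finite time, all drones pass every gate simultaneously, and their passage times at any $x$ differ by at most $\Delta+Ch/\min_iv_i$.*

*(ii) If $h_0\ge h(1+Ch^{1/4})$, no admissible inputs achieve an $h$-formation.*

*(iii) Exact formation is achievable by admissible inputs if and only if $\Delta=0$. In that case the lap law gives $y_i=0$ and $x_i=x_j$ for all $i,j$ after a finite time.*

*Proof.* (i) We may assume $k_ih\le1/2$ for all $i$. From $h_0\le h$ and $G_i^\pm\le k_iT_i$ we get $T_j(1-k_jh)\le T_i(1+k_ih)$, so $T_j\le3T_i$. Since $G_i^+\ge k_iT_i/3$, it follows that $1/v_i+1/v_j=O(G_i^+)$. Theorem 1(b) now gives, for all $i,j$,

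$$
M_i-m_j\ge(G_j^-+G_i^+)\big(h-h_0-O(h^{5/4})\big).
$$

This is positive if $C$ is large enough, so Theorem 2 applies. For large $n$ and $x\in[0,1]$, equation (3) shows that drone $i$ passes $n+x$ at time $b+nP+\sigma_i(x)/v_i+O(h/v_i)$. This proves (i).

(ii) Suppose that an $h$-formation is achieved, and take $i,j$ attaining $h_0$. Compare the lower bound of Theorem 1(a) for the laps of $j$ with its upper bound for the laps of $i$. Since $1/v_i=O(G_i^+)$, the former exceeds the latter by at least

$$
(G_j^-+G_i^+)\big(h_0-h-O(h^{5/4})\big),
$$

which is positive for large $C$. Hence $\liminf x_i/t>\limsup x_j/t$, contradicting the boundedness of $x_i-x_j$.

(iii) If $\Delta=0$, all $T_i$ equal some $T$, and $m_i\le T<M_i$. Theorem 2 applies with $P=T$. Eventually $\tau_{i,d}=T$, so every drone selects $A=0$. From then on $y_i=0$ and $\sigma_i(x_i(t))/v_i=t-b$. The functions $\sigma_i/v_i$ coincide, so the $x_i$ do too.

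Conversely, suppose that an exact formation is achieved. Applying (8) in ever narrower corridors and using (2) gives $\dot s_i\to v_i$. Thus $\dot x_i$ is eventually bounded below by a positive constant. Let $t_i(x)$ be the time at which drone $i$ passes $x$. Then $x_i-x_j\to0$ implies $t_i(x)-t_j(x)\to0$ as $x\to\infty$. On the other hand, $t_i(n+x)-t_i(n)\to\sigma_i(x)/v_i$ as $n\to\infty$, for each $x\in[0,1]$. Therefore $\Delta=0$. ∎

**Remark 1.** By (i) and (ii), the infimum of the usable half-widths is $h_0(1+O(h_0^{1/4}))$ as $h_0\to0$. Centralized control and perfect communication do not change the leading term. Part (iii) needs no small-mismatch assumption, and its law fits in any prescribed corridor because $h$ can be decreased freely.

### D. Exact optimal errors on straight lines

Now let the paths be straight lines with $x=s$, as in [1]. Corridors need not be narrow here. Let $q$ be a slowest drone and put $\mu_i=v_q/v_i$. Define $\Theta_i\in[0,\pi)$ by $\operatorname{sinc}\Theta_i=\mu_i$, and set

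$$
a_i^*=\rho_i(1-\cos\Theta_i),\qquad E_i=\rho_i\Big(\sqrt{1-\mu_i^2}-\mu_i\arccos\mu_i\Big). \tag{12}
$$

The exact counterpart of a sweep is an *S-turn*. Starting from $\psi=0$, the drone turns at full rate through an angle $\Theta\in[0,\pi]$ and then turns back. The maneuver takes time $2\rho\Theta/v$, advances $x$ by $2\rho\sin\Theta$, and shifts $y$ monotonically by the height $w=2\rho(1-\cos\Theta)$.

**Lemma 3.** *Suppose that an admissible flight has $|y|\le h<\rho$ for $t\ge t_0$ and $x\to\infty$. Let $\nu(h)=\operatorname{sinc}(\arccos(1-h/\rho))$. For $t_2>t_1\ge t_0+\pi\rho/(2v)$,*

$$
x(t_2)-x(t_1)\ge\nu(h)\,v\,(t_2-t_1)-4h.
$$

*The term $4h$ can be omitted if $\sin\psi$ vanishes at $t_1$ and $t_2$.*

*Proof.* Suppose that $\cos\psi(t)=0$ for some $t\ge t_0+\pi\rho/(2v)$. For $|\delta|<\pi\rho/(2v)$, the function $\sin\psi(t+\delta)$ keeps its sign and has magnitude at least $\cos(kv\delta)$. Then $y$ changes by at least $2\rho>2h$, which is impossible. Since $x\to\infty$, we may take $|\psi|<\pi/2$ on $[t_1,t_2]$.

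We bound $\int(\nu v-\dot x)\,dt$ as in Lemma 2. The integrand is nonpositive where $\psi=0$. A component of $\{\psi\ne0\}$, with levels $y_0<y_1$, contributes

$$
\int_{y_0}^{y_1}\frac{\nu-\cos\psi}{\sin|\psi|}\,dy.
$$

This integrand is at most $1$. It increases with $|\psi|$, since its derivative is $(1-\nu\cos\psi)/\sin^2\psi$.

If $\psi=0$ at both ends of the component, then $|d\cos\psi/dy|\le k$ gives $1-\cos\psi\le k\min\{y-y_0,y_1-y\}$. Equality holds for the S-turn of the same height. The contribution is therefore at most $2\rho(\nu\Theta-\sin\Theta)$, which is nonpositive because $\Theta\le\arccos(1-h/\rho)$. At most two other components exist, each contributing at most $2h$. There are none if $\psi(t_1)=\psi(t_2)=0$. ∎

We next define the *line law*. Drone $i$ has a corridor half-width $h_i\in(a_i^*,2\rho_i]$. The choice $h_i=2\rho_i$ requires no knowledge of the other speeds. The drone runs min-consensus on each entry of $(c_i,\beta_i)$, initially $(v_i,+\infty)$. This pair describes a virtual leader at position $c_it+\beta_i$.

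Dropping the index, let $\mu=c/v$, and let $a_c$ be the amplitude in (12) computed with this $\mu$. Since $c\ge v_q$, we have $a_c\le a^*<h$. In an S-turn of height $w$, the drone loses the distance

$$
D(w)=2\rho\Theta\,(\mu-\operatorname{sinc}\Theta),\qquad\Theta=\arccos\big(1-w/(2\rho)\big),
$$

relative to the virtual leader. Note that $D(2a_c)=0$ and that $D$ increases strictly on $[2a_c,4\rho]$.

The drone first joins its line with $\psi=0$ and makes its first decision there. At each decision, with $a=|y|$, it computes in order

$$
\begin{aligned}
\beta&\leftarrow\min\{\beta,\ x-ct-D(a+a_c)\},\qquad e=x-ct-\beta,\\
a^+&=\max\{\xi\in[a_c,h]:\ D(a+\xi)+D(\xi+a_c)\le e\}.
\end{aligned} \tag{13}
$$

The set contains $a_c$, thanks to the update of $\beta$. If $a+a^+>0$, the drone flies an S-turn to distance $a^+$ on the other side of the line (either side if $a=0$) and decides again. Otherwise it flies straight and decides again when its stored pair changes.

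**Theorem 4.** *Consider the drones (1) on straight lines.*

*(i) For any admissible inputs, if $y_i$ is bounded, then $\limsup|x_i-x_q|\ge E_i$. If $x_i\to\infty$ and $x_i-x_q$ is bounded, then $\limsup|y_i|\ge\min\{a_i^*,\rho_i\}$.*

*(ii) Let Assumption 1 hold and $h_i\in(a_i^*,2\rho_i]$. From every initial state, the line law keeps $|y_i|\le h_i$ once drone $i$ has joined its line. After a finite time,*

$$
|y_i|\le a_i^*,\qquad|x_i-x_q|\le E_i\qquad\text{for all }i.
$$

*If $\max_iv_i/v_q\le\pi/2$, then $a_i^*\le\rho_i$, so all the bounds in (i) are attained simultaneously.*

*(iii) Suppose in addition that all speeds equal $v$, that $0<h_i<\rho_i$, and that $y_i(0)=\psi_i(0)=0$. Let $t_c$ be the time by which min-consensus has delivered $\min_jx_j(0)$ to all drones, and put*

$$
t^*=\max_i\frac{x_i(0)-\min_jx_j(0)}{v\,(1-\nu_i(h_i))}.
$$

*The line law reaches exact formation by time $t^*+t_c+4\pi\max_i\rho_i/v$. No admissible inputs that keep $|y_i|\le h_i$ reach and maintain it before $t^*$.*

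*Proof.* (i) If $y_i$ is bounded, the mean value theorem gives times $t_n\to\infty$ with $\sin\psi_i(t_n)\to0$. Let $\varsigma_n$ be the sign of $\cos\psi_i(t_n)$ and let $\alpha=\arccos\mu_i$. For $|\delta|\le\alpha/(k_iv_i)$, the turn-rate bound and $|\dot x_q|\le v_q$ give

$$
\varsigma_n(\dot x_i-\dot x_q)(t_n+\delta)\ge v_i\big(\cos(k_iv_i\delta)-\mu_i\big)-o(1).
$$

Integrating over $\delta$ shows that $x_i-x_q$ changes by at least $2E_i-o(1)$ in magnitude. This proves the first bound.

If the second bound fails, then eventually $|y_i|\le h$ for some $h<\min\{a_i^*,\rho_i\}$. Then $\nu_i(h)v_i>v_q$, and Lemma 3 gives $x_i-x_q\to\infty$, a contradiction.

(ii) The corridor bound holds because S-turns are monotone in $y$. For convergence, consider the slack $\eta=e-D(a+a_c)$, which is nonnegative after each update in (13). If no message changes the stored pair, the slack at the end of the next S-turn is

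$$
\eta^+=e-D(a+a^+)-D(a^++a_c)\ge0. \tag{14}
$$

Straight flight occurs only when $c=v$, and it leaves the slack unchanged. A message that lowers only $\beta$ increases the slack. Hence a drone lowers its own $\beta$ only at its first decision, or at its first decision after a change of $c$. Each $c_i$ changes at most $N-1$ times. Thus only finitely many values of $\beta$ are created, and every stored pair changes finitely often.

Now consider a drone whose pair stays constant. Three facts describe its motion.

- An S-turn with $a=a^+=h$ reduces $e$ by $D(2h)>0$. By (14), there are only finitely many such turns.
- If $a^+<h$, continuity and maximality in (13) give $\eta^+=0$.
- If $\eta=0$ and $a\ge a_c$, strict monotonicity of $D$ forces $a^+=a_c$. The next value of $e$ is then $0$.

So the drone makes at most one S-turn to reach amplitude $h$, finitely many of height $2h$, and at most two more. It then remains in the steady state $a=a_c$, $e=0$. In that state it flies straight or repeats S-turns of fixed positive duration, so decision times do not accumulate.

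By Lemma 1, all pairs eventually equal some $(v_q,\beta)$. Every drone then reaches its steady state with $a_c=a_i^*$, which gives $|y_i|\le a_i^*$. In particular, $x_q=v_qt+\beta$. During a steady S-turn,

$$
x_i-x_q=\pm\rho_i\big(\sin|\psi_i|-\mu_i|\psi_i|\big),\qquad|\psi_i|\le\Theta_i,
$$

with the plus sign on the first arc and the minus sign on the second. The bracket is nonnegative and is largest at $|\psi_i|=\arccos\mu_i$. This gives $|x_i-x_q|\le E_i$. Finally, $\mu_i\ge2/\pi$ is equivalent to $\Theta_i\le\pi/2$, that is, to $a_i^*\le\rho_i$.

(iii) Here $a_i^*=0$ and the final offset is $\beta=\min_jx_j(0)$. The lead $x_i-vt-\beta$ decreases monotonically from $x_i(0)-\beta$ to zero. S-turns of height $2h_i$ reduce it at the average rate $v(1-\nu_i(h_i))$, so their total duration is at most $t^*$. After $t_c$, there are at most four other S-turns: the one in progress and the three counted in (ii). Each lasts at most $\pi\rho_i/v$. This proves the upper bound.

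For the lower bound, suppose that exact formation holds from time $t_f$ on. Extend each flight to negative times along its line. Lemma 3, without the term $4h$, gives $x_i(t_f)\ge x_i(0)+\nu_i(h_i)vt_f$. The drone that started last has $x_j(t_f)\le\beta+vt_f$. Since $x_i(t_f)=x_j(t_f)$ for every $i$, we obtain $t_f\ge t^*$. ∎

**Remark 2.** For equal speeds, $a_i^*=E_i=0$, so Theorem 4(ii) gives the conclusion of [1, Theorem 2] in finite time and under any turn-rate bound. If the links also have no delay, as in [1], it suffices to transmit the single number $vt+\beta_i$. Synchronized clocks are then unnecessary.

## IV. Numerical examples

The following numbers evaluate the formulas above; they are not flight data. We take the cruise speed $16$ m/s of [1] and assume a turning radius $\rho=40$ m.

*Unequal speeds on lines.* Next to a drone flying at $15$ m/s, equation (12) gives $a^*\approx7.4$ m and $E\approx0.59$ m. The line law attains both values, and no controller that keeps the formation improves either.

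*Equal speeds on lines.* With $h=20$ m we have $\nu\approx0.827$. Removing a lead of $500$ m from an aligned start takes at least $180$ s. The line law needs at most $213$ s plus the communication time.

*Circular paths.* Consider two drones on a circle of radius $R>3\rho$, with a small relative speed difference $\varepsilon$. To leading order, constant radial offsets, the mechanism of [2], [3], need the half-width $\varepsilon R/2$. Theorem 3 gives the optimum $\varepsilon/(1/R+1/(3\rho))$. This is smaller by the factor $(1+R/(3\rho))/2$, which is about $2.2$ for $R=400$ m.

## V. Conclusions

For constant-speed drones with bounded turn rates, under Assumptions 1 and 2, we have characterized when exact formation is possible and reached it in finite time with a distributed law. For a small mismatch of lap times, the law uses corridors that are minimal to leading order. On straight lines with speed ratios of at most $\pi/2$, we have found and attained the optimal steady errors exactly.

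These guarantees concern the ideal model (1). The turn-rate commands may jump, and timing feedback acts only at gates or between S-turns. Wind, roll dynamics and collision avoidance are not analyzed. The exact threshold for wide corridors around curved paths is left open.
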